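\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The noiseless limit of Schr\"odinger bridges with spatio-temporal marginals: Interior regularity from early killing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Schr\"odinger bridge with spatio-temporal marginals is the most likely evolution of diffusing particles, given where they start and the joint law of when and where they are killed. Eldesoukey, Movilla Miangolarra and Georgiou introduced this problem and asked for its noiseless limit and the corresponding transport theory. We answer for smooth, uniformly elliptic diffusions in $\R^n$ and compactly supported data of finite transport cost. If the killing law has a bounded density, the bridges converge to a unique minimum-energy flow, which is Markov and driven by state feedback. Our main result is that this transport problem has a regularity property that classical optimal transport lacks. Suppose that, on an open set, the initial density is positive and H\"older continuous, and that the same holds for the killing density, uniformly over an arbitrarily short initial period. Then the optimal initial control, and the flow that it generates, are {\em locally Lipschitz} on that set. Neither convexity of supports nor a Ma--Trudinger--Wang condition is needed, and no regularity is required of the remaining data. An explicit example shows that the control need not be $C^1$, and that it can jump when there is no early killing.
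\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{chr\"odinger} asked in 1931 how a cloud of Brownian particles most likely moved between two observed distributions \cite{Sch31}. Some seventy years later, Mikami \cite{Mik04} showed that the answer tends to the solution of the Monge--Kantorovich problem as the noise vanishes; see also \cite{Leo12,CGP16}. In control terms, the limit is the cheapest way to steer a deterministic ensemble from one distribution to another.

Bridges for particles that can be killed were studied in \cite{CGP22}. Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG24} then prescribed the joint law $Q$ of the time and place of killing, which may describe a deposition record or a schedule of completed tasks. They closed by proposing the study of the noiseless limit and of an analogous theory of mass transport. Such a theory should identify the limit. It should also say whether the limiting control depends on the state in a stable way.

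In classical transport, stability is the difficult part. Even for smooth positive densities, the optimal map can be discontinuous if the target is not convex \cite{Caf92}. It can also be discontinuous if the cost violates the weak form of the Ma--Trudinger--Wang (MTW) condition \cite{MTW05,Loe09}. For a squared Riemannian distance, one negative sectional curvature is enough to violate it. Without such structure, one has regularity off a closed null set \cite{DF15}, and Lipschitz velocities at intermediate times, with constants that may blow up at the endpoints \cite{BB07}.

We show that these obstructions disappear when killing begins at time zero. The setting is a smooth uniformly elliptic prior, with compactly supported data of finite cost. Theorem~\ref{thm:limit} identifies the noiseless limit when $Q$ has a bounded density. Theorem~\ref{thm:main}, the main result, shows that the optimal initial control is locally Lipschitz on any open set where the initial density and the early killing density are positive and H\"older. The drift and the diffusion matrix may vary in space and time, and the mass killed early may be arbitrarily small.

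The closest deterministic problem is transport with free end times \cite{GKP18}, where only the place of stopping is prescribed. Prescribing the time as well couples an $n$-dimensional marginal with an $(n+1)$-dimensional one. McCann and Pass \cite{MP20} showed that transport between unequal dimensions obeys a nonlocal Monge--Amp\`ere equation. They left second-order regularity of its solution open, apart from cases where the lower dimension is one; see also \cite{CMP17}. Theorem~\ref{thm:main} gives bounded second derivatives for the present costs in every dimension, without the nestedness assumption that makes the equation local. These costs blow up at $t=0$, so even continuity of the potential needs proof.

The proof of Theorem~\ref{thm:limit} follows known lines, including the block approximation of \cite{CDPS17}. The proof of Theorem~\ref{thm:main} uses second differences as in \cite{Caf00}, a concave modulus as in \cite{IL90}, and harmonic means of Hessians as in \cite{ALL97}. The new ingredient is that nonlocality supplies the strict inequality in the maximum principle. A trajectory that starts where the potential is most concave stops being optimal sooner than its two neighbors. It then has too little time to shed its mass.

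Section~\ref{sec:problem} formulates the problems, and Section~\ref{sec:limit} establishes the limit. Section~\ref{sec:reg} proves the regularity theorem. Section~\ref{sec:example} shows its sharpness on an example.

\section{Problem Description and Formalism}\label{sec:problem}

The prior particles obey
\[
dX_t=b(t,X_t)\,dt+\sqrt\eps\,\sigma(t,X_t)\,dW_t,\qquad X_0\sim\rho_0,\qquad 0<\eps\le1,
\]
in $\R^n$ for $t\in[0,1]$, and are killed at rate $V(t,X_t)$. The vector $b$ and the square matrix $\sigma$ are smooth and bounded together with all their derivatives. The matrix $a=\sigma\sigma'$ is uniformly positive definite. The rate $V$ is continuous and lies between two positive constants.

Let $T$ be the killing time, with $T=\dagger$ for a survivor. Let $\bR^\eps$ be the law of $(X,T)$ on $\Omega=C([0,1],\R^n)\times([0,1]\cup\{\dagger\})$, where $\dagger$ is an isolated point. Put $\Xi=(T,X_T)$ for a killed particle and $\Xi=\dagger$ for a survivor.

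The data are a probability measure $\rho_0$ with compact support $K$, and a measure $Q$ of mass $|Q|\le1$ carried by a bounded subset of $(0,1]\times\R^n$. We use the same letters for their densities. A law $\bP$ on $\Omega$ is {\em admissible} if
\[
X_0\sim\rho_0,\qquad \Xi\sim\bar Q:=Q+(1-|Q|)\delta_\dagger .
\]

\begin{problem}\label{prob:sb}
Minimize the relative entropy $\mathbb D(\bP\,\|\,\bR^\eps)$ over admissible laws.
\end{problem}

We let $X$ run on after $T$ for convenience. The constraints do not involve this continuation, so freezing the minimizer at $T$ gives the bridge of \cite{EMG24}.

For the noiseless problem, the {\em action} of a curve $\dot\gamma=b+\sigma u$ is $\int\frac12|u|^2dt$. It is $+\infty$ if $\gamma$ is not absolutely continuous.

\begin{problem}\label{prob:ot}
Minimize the expected action of $X$ on $[0,1]$ over admissible laws.
\end{problem}

Let $c_t(x,z)$ be the least action from $(0,x)$ to $(t,z)$. Minimizing curves exist and are {\em extremals}: with the momentum $p=a^{-1}(\dot\gamma-b)$, they solve Hamilton's equations for $b\cdot p+\frac12p'ap$. Their control is $u=\sigma'p$. Every extremal extends to $[0,1]$. The function $tc_t(x,z)$ is locally Lipschitz on $[0,1]\times\R^{2n}$, and
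\begin{equation}\label{eq:cost}
C^{-1}|x-z|^2/t-Ct\le c_t(x,z)\le C\big(|x-z|^2/t+t\big).
\end{equation}
For Brownian motion, $c_t(x,z)=|x-z|^2/(2t)$.

Set $c(x,(t,z))=c_t(x,z)$ and $c(x,\dagger)=0$. Define
\begin{equation}\label{eq:static}
\cC=\min\Big\{\int c\,d\pi:\ \pi\text{ is a coupling of }\rho_0\text{ and }\bar Q\Big\}.
\end{equation}
{\em We assume throughout that $\cC<\infty$.} By \eqref{eq:cost}, this holds if the spatial marginal of $Q$ on some interval $(0,t_0)$ is at most $\rho_0$.

A measurable selection of minimizing curves shows that Problem~\ref{prob:ot} has a solution and has value $\cC$. Under any solution, the law of $(X_0,\Xi)$ is optimal in \eqref{eq:static}. Killed paths are minimizing up to $T$ and follow the drift $b$ afterwards. Survivors follow the drift throughout.

\section{Establishing the Noiseless Limit}\label{sec:limit}

The cost $c$ is continuous, finite and nonnegative, and $\cC<\infty$. By \cite[Theorem 5.10(ii)]{Vil09}, every optimal coupling $\pi$ therefore has a {\em potential}. This is a lower semicontinuous function $\psi:K\to\R\cup\{+\infty\}$, finite $\rho_0$-a.e., such that $x$ minimizes $\psi+c(\cdot,y)$ for $\pi$-a.e.\ $(x,y)$. Put
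\[
\lambda(t,z)=\min_{x\in K}\,\{\psi(x)+c_t(x,z)\}.
\]
This function is locally Lipschitz for $t>0$. If $x$ attains the minimum, we call $(t,z)$ a {\em ray from $x$}, with {\em origin} $x$ and {\em duration} $t$. We use three facts about rays.

\begin{itemize}
\item[(R1)] Almost every killed particle ends at a ray from its starting point. Almost every survivor starts at a minimum of $\psi$. Such a point has a ray of duration $1$, obtained by following the drift.
\item[(R2)] Let $(t,z)$ be a ray from $x$, with minimizing curve $\gamma$, and let $0<s<t$. Then $(s,\gamma(s))$ is a ray from $x$, and $\lambda(s,\cdot)$ is differentiable at $\gamma(s)$.
\item[(R3)] If $\lambda(t,\cdot)$ is differentiable at $z$, then $(t,z)$ has exactly one origin and one minimizing curve. The final momentum of this curve is $\nabla\lambda(t,z)$.
\end{itemize}

The first claim in (R2) is dynamic programming. For the second, deform $\gamma$ smoothly so that it passes through $y$ at time $s$. Its two pieces give smooth upper and lower bounds for $\lambda(s,y)$ that agree at $y=\gamma(s)$. The gradient of the upper bound is the momentum of $\gamma$. The same upper bound at time $t$, and uniqueness for Hamilton's equations, give (R3).

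\begin{theorem}\label{thm:limit}
In the setting of Section~\ref{sec:problem}, assume that $Q$ has a bounded density. Then:
\begin{itemize}
\item[i)] Problem~\ref{prob:ot} has a unique solution $\bP^0$.
\item[ii)] Under $\bP^0$, a particle alive at time $t\in(0,1)$ uses the feedback $u=\sigma'\nabla\lambda(t,X_t)$, and its past is determined by $(t,X_t)$. In particular, the killed process is Markov.
\item[iii)] Problem~\ref{prob:sb} has a unique solution $\bP^\eps$. As $\eps\to0$, we have $\eps\,\mathbb D(\bP^\eps\|\bR^\eps)\to\cC$ and $\bP^\eps\to\bP^0$ weakly.
\end{itemize}
\end{theorem}

\begin{proof}
Given two solutions of Problem~\ref{prob:ot}, take a potential for their average. By Rademacher's theorem and (R3), $Q$-a.e.\ $(t,z)$ determines the whole path. Thus the killed parts of the two laws agree. The survivors start from the remainder of $\rho_0$ and follow the drift, so they agree too. This proves i). Statement ii) follows from (R1)--(R3).

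{\em Upper bound.} The transition density $g^\eps$ of the unkilled prior satisfies
\begin{equation}\label{eq:aronson}
g^\eps(s,x,t,z)\ge C^{-1}(\eps(t-s))^{-n/2}\exp\Big[-\frac C\eps\Big(\frac{|x-z|^2}{t-s}+t-s\Big)\Big].
\end{equation}
Indeed, dividing time and space by $\eps$ gives a diffusion whose coefficients are bounded, Lipschitz and elliptic uniformly in $\eps$. Aronson's Gaussian lower bound \cite{Aro68} applies to it on time intervals of length at most one, and chaining gives \eqref{eq:aronson}. In particular, $-\eps\log g^\eps(0,x,t,z)\le C(1+c_t(x,z))$.

Apply the Freidlin--Wentzell lower bound \cite[Section 5.6]{DZ09} to the event $|X_{t-s}-z|<s$, and use \eqref{eq:aronson} on $[t-s,t]$. Letting $s\to0$ gives
\begin{equation}\label{eq:varadhan}
\limsup_{\eps\to0}\,-\eps\log g^\eps(0,x,t,z)\le c_t(x,z).
\end{equation}

Fix $e>0$. For $j\ge0$, divide the bounded region carrying $Q$ in the slab $2^{-j-1}<t\le2^{-j}$ into at most $C_e4^{j(n+1)}$ cells $B$ of diameter at most $e4^{-j}$. On each cell, $c(x,\cdot)$ oscillates by at most $Ce$, uniformly in $x\in K$. The $j$th slab has mass at most $C2^{-j}$, so $\sum_BQ(B)\log(1/Q(B))<\infty$. For an optimal $\pi$, set
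\[
\pi^e=\sum_{Q(B)>0}\pi(\cdot\times B)\otimes\frac{Q|_B}{Q(B)}+\pi(\cdot\times\{\dagger\})\otimes\delta_\dagger .
\]
This couples $\rho_0$ and $\bar Q$ at cost at most $\cC+Ce$. Its density with respect to the prior law of $(X_0,\Xi)$ is at most $C/(Q(B)g^\eps)$ on $K\times B$, and at most $C$ on $K\times\{\dagger\}$.

Attaching the conditional laws of the prior to $\pi^e$ gives an admissible law with the same, finite, relative entropy. The admissible set is convex and weakly closed, so $\bP^\eps$ exists and is unique. By \eqref{eq:varadhan} and the reverse Fatou lemma, $\limsup\eps\,\mathbb D(\bP^\eps\|\bR^\eps)\le\cC+Ce$. Now let $e\to0$.

{\em Lower bound.} Forgetting $T$ does not increase relative entropy. Girsanov's theorem under finite entropy \cite{Leo12b} therefore gives, under $\bP^\eps$,
\[
X=\tilde X+\sqrt\eps\int\sigma\,dW,\qquad \dot{\tilde X}=b(t,X)+\sigma(t,X)u,\qquad \mathbb E\int_0^1\tfrac12|u|^2dt\le\eps\,\mathbb D(\bP^\eps\|\bR^\eps).
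\]
Hence the laws of $(\tilde X,X,T)$ are tight, and $X-\tilde X\to0$ uniformly in probability. The functional $\int\frac12|\sigma(t,X)^{-1}(\dot{\tilde X}-b(t,X))|^2dt$ is lower semicontinuous under uniform convergence of $(\tilde X,X)$. So, along any sequence $\eps\to0$ on which $\bP^\eps$ converges, the limit is admissible and has expected action at most $\liminf\eps\,\mathbb D(\bP^\eps\|\bR^\eps)\le\cC$. By i), the limit is $\bP^0$, and iii) follows.
\end{proof}

\section{Regularity of the Optimal Control}\label{sec:reg}

We now drop the assumption that $Q$ has a bounded density, and make a local assumption instead.

\begin{itemize}
\item[(H)] There are an open set $\cO$ and numbers $t_0,\beta\in(0,1]$ and $k\ge0$ with the following property. The measure $\rho_0$ has a density on $\cO$, and $Q$ has a density $t^kq(t,z)$ on $(0,t_0)\times\cO$. The functions $\log\rho_0$ and $\log q(t,\cdot)$ are bounded in $C^{0,\beta}(\cO)$, uniformly in $t$.
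\end{itemize}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, assume (H). Let $\psi$ be a potential for a solution of Problem~\ref{prob:ot}. Then:
\begin{itemize}
\item[i)] $\psi\in C^{1,1}_{\rm loc}(\cO)$. Thus the initial control $\sigma(0,\cdot)'\nabla\psi$ is locally Lipschitz on $\cO$.
\item[ii)] Almost every particle starting at $x\in\cO$ follows, while alive, the extremal $\Phi_t(x)$ with initial momentum $\nabla\psi(x)$. The maps $\Phi_t$ are locally Lipschitz on $\cO$, uniformly in $t\in[0,1]$.
\item[iii)] For each ball $B\Subset\cO$ there is $t_1>0$ such that, uniformly for $0<t\le t_1$, the map $\Phi_t$ is bi-Lipschitz on $B$, the feedback $\sigma'\nabla\lambda(t,\cdot)$ is Lipschitz on $\Phi_t(B)$, and the killing rate is bounded there.
\item[iv)] Suppose also that $Q$ is absolutely continuous. Let $T^*(x)$ be the longest duration of a ray from $x$. For a.e.\ $x\in\cO$,
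\begin{equation}\label{eq:MA}
\int_0^{T^*(x)}Q(t,\Phi_t(x))\,|\det\nabla\Phi_t(x)|\,dt\le\rho_0(x),\qquad\text{with equality if }\psi(x)>\min\psi.
\end{equation}
\end{itemize}
\end{theorem}

Relation \eqref{eq:MA} takes the place of the Schr\"odinger system. It is an obstacle problem for an operator of the type in \cite{MP20}, and it is nonlocal through $T^*$. The rest of this section proves the theorem.

\subsection{The cost at short times}

We work near an arbitrary point of $\cO$. After an affine change of variables, this point is the origin and $a(0,0)=I$. We write $B_r$ for balls about the origin and $A[\xi]=\xi'A\xi$. Scalars in matrix inequalities stand for multiples of $I$. Constants $C$ depend only on the coefficients, the data in (H) and the chosen point. Constants $C_\psi$ may also depend on $\psi$.

The function $E=tc_t(x,z)$ is the least action over $s\in[0,1]$ for the Lagrangian $\frac12|\sigma(ts,y)^{-1}(v-tb(ts,y))|^2$, which is smooth in the parameter $t\in[0,1]$. If $t+|x-z|$ is small, this action is small. Gronwall's inequality then shows that the rescaled momentum $tp$ of a minimizer is small throughout. At $(t,x,tp)=0$, the endpoint has derivative $I$ with respect to $tp$. By the inverse function theorem, the minimizer is unique and $E$ is smooth near $(t,x,z)=0$, up to $t=0$. Moreover $\nabla_xE=-tp$, and $D^2_{xx}E=-D^2_{xz}E=I$ at $0$.

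For $|x|$ and $t(1+|p|)$ small, let $z_t=z_t(x,p)$ be the position at time $t$ of the extremal with initial data $(x,p)$. It is the unique small solution of $\nabla_xc_t(x,z)=-p$. Define
\[
A_t(x,p)=D^2_{xx}c_t(x,z_t),\qquad w_t(x,p)=\frac{t^kq(t,z_t)}{|\det D^2_{xz}c_t(x,z_t)|}.
\]
Both $z_t$ and $tA_t$ are smooth functions of $(t,x,tp)$. Hence, for any $\vartheta\in(0,\frac12]$, once $|x|$ and $t(1+|p|)$ are small enough,
\begin{equation}\label{eq:G1}
|tA_t-I|\le\vartheta,\qquad|t^2\partial_tA_t+I|\le\vartheta,\qquad C^{-1}t^{n+k}\le w_t\le Ct^{n+k}.
\end{equation}
In particular, $A_t$ decreases in $t$. With $d=|x-\hat x|+t|p-\hat p|$, we also have
\begin{equation}\label{eq:G2}
|A_t(x,p)-A_t(\hat x,\hat p)|\le\frac{Cd}t,\qquad\Big|\log\frac{w_t(x,p)}{w_t(\hat x,\hat p)}\Big|\le Cd^\beta,
\end{equation}
\begin{equation}\label{eq:G3}
t|p-\hat p|\le C\big(|x-\hat x|+|z_t(x,p)-z_t(\hat x,\hat p)|\big),
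\end{equation}
and, for small $\xi$,
\begin{equation}\label{eq:taylor}
\big|c_t(x+\xi,z_t)-c_t(x,z_t)+p\cdot\xi-\tfrac12A_t[\xi]\big|\le C|\xi|^3/t .
\end{equation}
Finally, let $f\in C^2$. The Jacobian of $y\mapsto z_t(y,\nabla f(y))$, multiplied by the density of $Q$, equals $w_t|\det(D^2f+A_t)|$.

\subsection{Balance of mass}

We begin with a comparison that will be used three times. Let $B$ be a small ball near the origin. Let $f:\bar B\to\R\cup\{+\infty\}$ be continuous and $C^2$ in $B$, with $f\ge\psi$ on $\partial B$. The set $U=\{x\in B:\psi(x)>f(x)\}$ is open. If $(t,z)$ is a ray from a point of $U$, and $y$ minimizes $f+c_t(\cdot,z)$ on $\bar B$, then
\begin{equation}\label{eq:slide}
f(y)+c_t(y,z)<\lambda(t,z)\le\psi(y)+c_t(y,z).
\end{equation}
Hence $y\in U$. If $t$ and $|z|$ are small, it follows that $z=z_t(y,\nabla f(y))$ and $D^2f(y)+A_t\ge0$.

Suppose that every ray from $U$ has $t$ and $|z|$ small and satisfies a bound $t\le\bar t(y)$. By (R1), no mass from $U$ survives. The area formula gives
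\begin{equation}\label{eq:compare}
\rho_0(U)\le\int_U\int w_t\det(D^2f+A_t)\,dt\,dy\le C\int_U\bar t\,(1+\bar t\,|D^2f|)^n\,dy .
\end{equation}
The inner integral runs over those $t\le\bar t(y)$ for which $t(1+|\nabla f(y)|)$ is small and $D^2f+A_t\ge0$. Since $\rho_0\ge C^{-1}$, the open set $U$ is empty if the last integrand is uniformly small.

\begin{lemma}\label{lem:cont}
The potential is finite and continuous on $\cO$. Moreover, for $x$ near the origin:
\begin{itemize}
\item[i)] A ray $(t,z)$ from $x$ with $t$ small has $|z-x|\le C_\psi\sqrt t$. Its initial momentum satisfies $t(1+|p|)\le C_\psi\sqrt t$.
\item[ii)] If $|z-x|\le r/C$, and $t$ is small depending on $r$ and $\psi$, then every origin of $(t,z)$ lies within distance $r$ of $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix small radii $\varrho\ll R$. Since $\psi$ is finite a.e.\ in $\cO$, there is $M$ such that every point of $\bar B_{2R}$ is within $\varrho$ of $\{\psi\le M\}$. Thus $\lambda(t,z)\le M+C_1(\varrho^2/t+t)$ on $\bar B_{2R}$. On $B_R$, take
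\[
f(y)=M+N(1-|y|^2/R^2)^{-2n},\qquad N\ge2C_1.
\]
Let $\gamma$ be the curve of a ray from $x\in U$. As long as $\gamma(s)\in\bar B_{2R}$, (R2) gives $N+c_s(x,\gamma(s))\le C_1(\varrho^2/s+s)$. Hence $s\le\varrho^2$ and, by \eqref{eq:cost}, $|\gamma(s)-x|\le C\varrho$. So $\gamma$ never leaves $B_{2R}$, and its duration is at most $\varrho^2$.

By \eqref{eq:slide}, we may take $\bar t=2C_1/(f-M)$. Then $\bar t\,|D^2f|\le C_R(1-|y|^2/R^2)^{-2}$, so the last integrand in \eqref{eq:compare} is at most $C_R/N$. For large $N$ we obtain $\psi\le f$. Thus $\psi$ is locally bounded.

Statement i) now follows from \eqref{eq:cost} and the inequality $\psi(x)+c_s(x,\gamma(s))\le\psi(\gamma(s))+Cs$, used as long as $\gamma$ stays in $B_{R/2}$. For ii), \eqref{eq:cost} gives $c_t(y,z)-c_t(x,z)\ge r^2/(Ct)-Ct$ when $|y-x|\ge r$. This exceeds $\psi(x)-\min\psi$ for small $t$.

For continuity, fix $x_1$ near the origin and $e\in(0,1)$. On a fixed small ball about $x_1$, take
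\[
f(y)=\psi(x_1)+N\ell(y)^{1/2},\qquad\ell(y)=(|y-x_1|^2+e^2)^{1/2}.
\]
For large $N$, we have $f\ge\psi$ on the boundary. For a ray from $U$ of small duration, \eqref{eq:slide} and \eqref{eq:taylor} give
\[
N\ell^{1/2}<c_t(x_1,z)-c_t(y,z)\le\nabla f(y)\cdot(y-x_1)+C\ell^2/t\le\tfrac12N\ell^{1/2}+C\ell^2/t .
\]
So $t\le\bar t:=C\ell^{3/2}/N$. For large $N$, (R2) then excludes rays of longer duration as well. Since $\bar t\,|D^2f|\le C$, the last integrand in \eqref{eq:compare} is at most $C/N$. Thus $U$ is empty for some $N$ independent of $x_1$ and $e$. Letting $e\to0$ gives $\psi(y)\le\psi(x_1)+N|y-x_1|^{1/2}$.
\end{proof}

From now on we use three small parameters $\vartheta$, $r$ and $t_*$, chosen in this order. They are such that \eqref{eq:G1} holds along all rays from $B_{8r}$ of duration $t\le t_*$, even when the extremal is continued to time $2t$. The constants $C$ do not depend on them.

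Let $\tau(x)$ be the supremum of the durations $t\le t_*$ of rays from $x$, with $\tau(x)=0$ if there are none. By Lemma~\ref{lem:cont}, $\tau$ is upper semicontinuous, and the supremum is attained when it is positive.

We call $(p,Z)$ an {\em upper jet} at $x$ if $\psi(x+\xi)\le\psi(x)+p\cdot\xi+\frac12Z[\xi]+o(|\xi|^2)$. A {\em lower jet} satisfies the reverse inequality. In the next lemma, $z_t$, $A_t$ and $w_t$ are evaluated at $(x,p)$.

\begin{lemma}\label{lem:jets}
Let $x\in B_{4r}$.
\begin{itemize}
\item[i)] Let $(p,Z)$ be an upper jet at $x$, and let $\tau=\tau(x)<t_*$. Then $\tau>0$, the pair $(\tau,z_\tau)$ is a ray from $x$, $Z+A_\tau\ge0$, and
\[
\rho_0(x)\le\int_0^\tau w_t\det(Z+A_t)\,dt.
\]
\item[ii)] Let $(p,Z)$ be a lower jet at $x$. Let $(\hat\tau,z_{\hat\tau})$ be a ray from $x$, with $\hat\tau(1+|p|)$ small and $Z+A_{\hat\tau}>0$. Then
\[
\rho_0(x)\ge\int_0^{\hat\tau}w_t\det(Z+A_t)\,dt.
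\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_0$ be the quadratic polynomial of the jet, and fix a small $e>0$.

For i), take $f=f_0+e|\cdot-x|^2-s$ on a small ball about $x$. The set $U$ contains $x$ and shrinks to it as $s\downarrow0$. By (R2) and upper semicontinuity, all rays from $U$ have duration at most $\tau+o(1)$. If $\tau=0$, this contradicts \eqref{eq:compare}.

So there is a ray $(\tau,z)$ from $x$. The function $\lambda(\tau,z)-c_\tau(\cdot,z)$ touches $\psi$ from below at $x$. Hence $z=z_\tau$ and $Z+A_\tau\ge0$. Divide the first inequality in \eqref{eq:compare} by $|U|$, and let $s\to0$ and then $e\to0$. The integrands are bounded by \eqref{eq:G1}, so the limit is the stated inequality.

For ii), fix a compact interval $J\subset(0,\hat\tau)$ and take $f=f_0-e|\cdot-x|^2+s$. Choose a small ball $B$ about $x$ on which $f+c_t(\cdot,z)$ is strictly convex for $t\in J$ and $z$ near $z_t$. If $B$ is small enough, the open set $U=\{y\in B:\psi(y)<f(y)\}$ contains $x$ and shrinks to it as $s\downarrow0$.

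Let $y\in U$, $t\in J$ and $z=z_t(y,\nabla f(y))$. By (R2) and (R3), $x$ is the only origin of $(t,z_t)$. By compactness, all origins of $(t,z)$ lie in $B$ when $s$ is small. They lie in $U$, because every $\hat y\in B\setminus U$ satisfies
\[
\psi(\hat y)+c_t(\hat y,z)\ge f(\hat y)+c_t(\hat y,z)\ge f(y)+c_t(y,z)>\psi(y)+c_t(y,z).
\]
The map $y\mapsto z$ is injective by strict convexity. Therefore $\rho_0(U)\ge\int_U\int_Jw_t\det(D^2f+A_t)\,dt\,dy$, with the integrand evaluated at $(y,\nabla f(y))$. Divide by $|U|$, let $s\to0$ and $e\to0$, and let $J$ exhaust $(0,\hat\tau)$.
\end{proof}

\subsection{A three-point principle}

A {\em contact triple} consists of points $x,x_\pm\in B_{4r}$, vectors $p,p_\pm$, and functions
\[
f(\xi)=\tfrac12Z[\xi]+o(|\xi|^2),\qquad f_\pm(\xi)=\tfrac12Z_\pm[\xi]+o(|\xi|^2),
\]
vanishing at $0$, such that for $|\xi|\le2r$,
\[
\psi(x+\xi)\le\psi(x)+p\cdot\xi+f(\xi),\qquad\psi(x_\pm+\xi)\ge\psi(x_\pm)+p_\pm\cdot\xi+f_\pm(\xi).
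\]
For such a triple we write
\[
\tau=\tau(x),\qquad A=A_\tau(x,p),\qquad F(\xi,\eta)=2f(\xi)-f_+(\xi+\eta)-f_-(\xi-\eta).
\]
The next lemma is the core of the proof. A margin $\mu$ prolongs the two outer rays by a fraction of order $\mu$. This increases the mass that they must deliver by a fraction of order at least $\mu^{n+1}$.

\begin{lemma}\label{lem:three}
There is a constant $C_0$, independent of $\vartheta$, $r$, $t_*$ and $\psi$, with the following property. Consider a contact triple and a number $\delta>0$ with $\delta\ge|x_\pm-x|+\tau|p_\pm-p|$. Suppose that $\tau<t_*$ and $\delta$ are small enough, depending on $r$ and $\psi$. If $\mu\in(0,1]$ and
\begin{equation}\label{eq:margin}
F(\xi,\eta)\le A[\eta]+\tau^{-1}\big(\delta|\xi|^2+|\xi|^3-\mu|\eta|^2-C_0|\eta|^3\big)\qquad\text{for }|\xi|,|\eta|\le r,
\end{equation}
then $\mu^{n+2}\le C_0\delta^\beta$.
\end{lemma}

\begin{proof}
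Suppose that $\mu^{n+2}>C_0\delta^\beta$, with $C_0$ large. Then $\delta\le\delta^\beta\le\mu/C_0$. Unless indicated otherwise, $A_t$ and $w_t$ are evaluated at $(x,p)$.

{\em The outer rays last longer.} Lemma~\ref{lem:jets}~i) and \eqref{eq:taylor} give $f(\xi)\ge-\frac12A[\xi]-C|\xi|^3/\tau$. Taking $\xi=\zeta/2$ and $\eta=\pm\zeta/2$ in \eqref{eq:margin}, we obtain
\begin{equation}\label{eq:outer}
f_\pm(\zeta)\ge-\tfrac12A[\zeta]+\tau^{-1}\Big(\frac\mu5|\zeta|^2+\frac{C_0-C}8|\zeta|^3\Big),\qquad|\zeta|\le2r .
\end{equation}
Put $\hat\tau=(1+\mu/100)\tau$ and $z_\pm=z_{\hat\tau}(x_\pm,p_\pm)$. By \eqref{eq:G1} and \eqref{eq:G2},
\[
A_{\hat\tau}(x_\pm,p_\pm)\ge A-(\mu/50+C\delta)/\tau.
\]
Together with \eqref{eq:outer} and \eqref{eq:taylor}, this shows that $x_\pm$ minimizes $\psi+c_{\hat\tau}(\cdot,z_\pm)$ on the ball of radius $2r$ about $x_\pm$. Also $|z_\pm-x_\pm|\le C_\psi\sqrt\tau+C\delta$. By Lemma~\ref{lem:cont}~ii), the minimum is global. So $(\hat\tau,z_\pm)$ is a ray from $x_\pm$.

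{\em The extra time carries mass.} Let $N_\pm(t)=Z_\pm+A_t$. By \eqref{eq:outer}, $N_\pm(\tau)\ge\mu/(3\tau)$. For $s<t$, \eqref{eq:G1} places $A_s-A_t$ between $\frac12(1/s-1/t)$ and $2(1/s-1/t)$. Consequently
\begin{equation}\label{eq:N}
N_\pm(t)\ge\frac\mu{6t}\ \text{ on }(0,\hat\tau],\qquad
N_\pm(t)\le\frac{7\tau}{\mu t}N_\pm(\tau)\ \text{ on }(0,\tau],\qquad
N_\pm(t)\ge\tfrac12N_\pm(\tau)\ \text{ on }[\tau,\hat\tau].
\end{equation}
Since $w_t$ is comparable to $t^{n+k}$, it follows that
\[
I_\pm:=\int_0^\tau w_t\det N_\pm(t)\,dt\le C\mu^{-n}\tau^{n+k+1}\det N_\pm(\tau),
\]
\[
\int_\tau^{\hat\tau}w_t\det N_\pm(t)\,dt\ge C^{-1}\mu\,\tau^{n+k+1}\det N_\pm(\tau).
\]
By \eqref{eq:G2} and the first bound in \eqref{eq:N}, we have $Z_\pm+A_t(x_\pm,p_\pm)\ge(1-C\delta/\mu)N_\pm(t)$. Lemma~\ref{lem:jets}~ii) therefore yields
\begin{equation}\label{eq:gain}
\rho_0(x_\pm)\ge(1-C\delta^\beta/\mu)\,(1+C^{-1}\mu^{n+1})\,I_\pm .
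\end{equation}

{\em The middle ray carries less.} The second-order part of \eqref{eq:margin} implies, for $t=\tau$,
\[
2(Z+A_t-\delta/\tau)[\xi]\le N_+(t)[\xi+\eta]+N_-(t)[\xi-\eta]\qquad\text{for all }\xi,\eta .
\]
The inequality persists for $t<\tau$, because $A_t-A\ge0$. The minimum of the right side over $\eta$ is $2H_t[\xi]$, where
\[
H_t=2\big(N_+(t)^{-1}+N_-(t)^{-1}\big)^{-1}\ge\mu/(6\tau).
\]
Thus $0\le Z+A_t\le(1+6\delta/\mu)H_t$. Concavity of $\log\det$ gives $\det H_t\le(\det N_+(t)\det N_-(t))^{1/2}$. By Lemma~\ref{lem:jets}~i) and the Cauchy--Schwarz inequality,
\[
\rho_0(x)\le(1+C\delta/\mu)\sqrt{I_+I_-}.
\]
Combine this with \eqref{eq:gain} and $\rho_0(x_\pm)\le(1+C\delta^\beta)\rho_0(x)$. The result is $\mu^{n+1}\le C\delta^\beta/\mu$, a contradiction for large $C_0$.
\end{proof}

\subsection{Second differences}

Put $\Delta(x,h)=2\psi(x)-\psi(x+h)-\psi(x-h)$. We compare it with moduli $\omega$ on $\bar B_{2r}$ that are continuous, smooth away from $0$, and satisfy
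\[
\omega(0)=0,\qquad\omega(h)\ge|h|^2/4,\qquad|h|\,|\nabla\omega(h)|\le C\omega(h).
\]
We write $\omega_h(\eta)=\omega(h+\eta)-\omega(h)-\nabla\omega(h)\cdot\eta$.

\begin{lemma}\label{lem:max}
Let $\Lambda$ be large, depending on $r$, $t_*$ and $\psi$. Let $x_*\in B_r$, and suppose that $\Delta(x_*,\cdot)\le\Lambda\omega$ fails somewhere on $\bar B_{2r}$. Then there are $h\ne0$ and a contact triple with $0<\tau\le8/\Lambda$ such that
\begin{equation}\label{eq:compete}
\Lambda\big(\omega(h)+|x-x_*|^4\big)<\Delta(x,h)\le A[h]+C|h|^3/\tau .
\end{equation}
Moreover, $\delta=C(|h|+|x-x_*|^2)$ satisfies $\delta\ge|x_\pm-x|+\tau|p_\pm-p|$, and
\begin{equation}\label{eq:F}
F(\xi,\eta)\le\Lambda\omega_h(\eta)+\tau^{-1}(\delta|\xi|^2+|\xi|^3)\qquad\text{for }|\xi|,|\eta|\le r .
\end{equation}
As $\Lambda\to\infty$, both $|h|$ and $\delta$ tend to zero, uniformly in $x_*$ and $\omega$.
\end{lemma}

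\begin{proof}
Let $\Theta(x,h)=\Lambda(\omega(h)+|x-x_*|^4)$ and $D=\{|x-x_*|\le2r,\ |h|\le2r\}$. The function $\Delta-\Theta$ has a positive maximum on $D$. Its maximizers form a compact set on which $h\neq0$. Since $\Delta$ is bounded, $|h|$ and $|x-x_*|$ tend to zero on $\{\Delta>\Theta\}$ as $\Lambda\to\infty$.

We regularize as in the proof of the theorem on sums \cite[Appendix]{CIL92}, keeping the maximum global. With $y$ ranging over $\bar B_{8r}$, let
\[
\psi^\nu(x)=\max_y\Big\{\psi(y)-\frac{|y-x|^2}{2\nu}\Big\},\qquad\psi_\nu(x)=\min_y\Big\{\psi(y)+\frac{|y-x|^2}{2\nu}\Big\},
\]
\[
\Psi(x,h)=2\psi^\nu(x)-\psi_\nu(x+h)-\psi_\nu(x-h)-\Theta(x,h).
\]
Let $\Gamma$ be the set of points that maximize $\Psi+\ell$ over $D$ for some linear function $\ell$ of slope at most $\nu$. For small $\nu$, the set $\Gamma$ lies close to the maximizers of $\Delta-\Theta$, where $\Psi$ is locally semiconvex.

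At points of $\Gamma$, the function $\Psi$ lies below its tangent plane on all of $D$. With semiconvexity, this makes $\nabla\Psi$ locally Lipschitz on $\Gamma$. As $\nabla\Psi(\Gamma)$ contains a ball, $\Gamma$ has positive measure. By Alexandrov's theorem, we can choose $(\bar x,h)\in\Gamma$ such that $\psi^\nu$ is twice differentiable at $\bar x$ and $\psi_\nu$ is twice differentiable at $\bar x\pm h$.

Let $x$ and $x_\pm$ attain the three convolutions. Let $p,p_\pm$ be the gradients of the convolutions at $\bar x,\bar x\pm h$, and let $f,f_\pm$ be their first-order Taylor remainders. These form a contact triple. Indeed, $\psi(x+\xi)-\psi(x)\le\psi^\nu(\bar x+\xi)-\psi^\nu(\bar x)$, and the reverse inequalities hold at the outer points.

The vector $h$ stays away from zero as $\nu\to0$. For small $\nu$ we therefore have $\Delta(x,h)>\Theta(x,h)$, and each of $\nu$, $|x-\bar x|$ and $|x_\pm-\bar x\mp h|$ is at most $|h|$.

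Test a ray from $x$ of duration $t\le t_*$ against the competing origins $x\pm h$. By \eqref{eq:taylor}, $\Delta(x,h)\le A_t[h]+C|h|^3/t\le2|h|^2/t$. Hence $\tau\le8/\Lambda<t_*$. Lemma~\ref{lem:jets}~i) now gives $\tau>0$ and \eqref{eq:compete}. It also follows that $\tau\Lambda|\nabla\omega(h)|\le C|h|$.

The first-order condition at $(\bar x,h)$ gives $|p_\pm-p|\le|\nabla\Theta(\bar x,h)|+\nu$. This proves the bound by $\delta$. Finally, global maximality bounds $F$ by the first-order Taylor remainder of $\Theta$:
\[
F(\xi,\eta)\le\Lambda\omega_h(\eta)+C\Lambda\big(|\bar x-x_*|^2|\xi|^2+|\xi|^4\big).
\]
Since $\Lambda\tau\le8$ and $r$ is small, \eqref{eq:F} follows.
\end{proof}

Lemmas~\ref{lem:three} and \ref{lem:max} will bound the concavity of $\psi$. Its convexity is then bounded by a volume argument: a wide fan of rays would need more mass than is available.

\begin{lemma}\label{lem:fan}
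Let $\kappa\le1$ satisfy $\kappa_1:=1-2(k+2)(1-\kappa)>0$. If $\Delta(x,h)\le\Lambda|h|^{2\kappa}$ for all small $x$ and $h$, then $\psi\in C^{1,\kappa_1}$ near the origin.
\end{lemma}

\begin{proof}
Here constants may depend on $\psi$ and $\Lambda$. Note that $2\kappa>1$. A continuous function with the stated bound is semiconvex with a power modulus \cite[Sections 2.1 and 3.3]{CS04}. Thus its subdifferential $\partial\psi$ is locally bounded and upper semicontinuous, has nonempty compact convex values, and satisfies
\[
\psi(y)\ge\psi(x)+p\cdot(y-x)-C|y-x|^{2\kappa},\qquad p\in\partial\psi(x).
\]
Let $|x_1-x_2|\le\varrho$ with $\varrho>0$ small, and let $p_i\in\partial\psi(x_i)$. The graph $S$ of $\partial\psi$ over the segment $[x_1,x_2]$ is connected. Put $\bar t=e\varrho^{2-2\kappa}$, with $e$ a small constant.

Let $t\le\bar t$, $(x,p)\in S$ and $|z-z_t(x,p)|<\varrho$. By \eqref{eq:G1}, \eqref{eq:G3} and \eqref{eq:taylor}, for $y$ in a fixed small ball about $x$,
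\[
\psi(y)+c_t(y,z)-\psi(x)-c_t(x,z)\ge\frac{|y-x|^2}{8t}-\frac{C\varrho|y-x|}t-C|y-x|^{2\kappa}.
\]
For small $e$, the right side is positive when $|y-x|\ge C_2\varrho$, with $C_2$ a large constant. By Lemma~\ref{lem:cont}~ii), all origins of $(t,z)$ lie within $C\varrho$ of $x_1$. So these points $(t,z)$ have total $Q$-mass at most $C\varrho^n$.

On the other hand, $z_t(S)$ is connected. By \eqref{eq:G3}, its diameter is at least $C^{-1}t|p_1-p_2|-\varrho$. Its $\varrho$-neighborhood has volume at least $C^{-1}\varrho^{n-1}$ times its diameter. Integration over $\bar t/2<t<\bar t$ gives
\[
\bar t^{\,k+1}\varrho^{n-1}\big(\bar t\,|p_1-p_2|-C\varrho\big)\le C\varrho^n .
\]
Hence $|p_1-p_2|\le C\varrho\,\bar t^{\,-k-2}\le C\varrho^{\kappa_1}$. So $\partial\psi$ is single-valued and $\kappa_1$-H\"older.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We apply the three-point principle twice. The first application makes the momentum H\"older continuous. This allows the second to use a modulus adapted to the momentum.

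{\em Step 1: $\psi\in C^{1,1/2}_{\rm loc}(\cO)$.} Take $\kappa=1-\frac1{4(k+2)}$ and $\omega(h)=|h|^{2\kappa}$. Concavity of $s\mapsto s^\kappa$ gives $\omega_h(\eta)\le\kappa|h|^{2\kappa-2}|\eta|^2$.

Suppose that $\Delta(x_*,\cdot)\le\Lambda\omega$ fails for some $x_*\in B_r$, and take the triple of Lemma~\ref{lem:max}. By \eqref{eq:compete} and \eqref{eq:G1},
\[
\Lambda\omega_h(\eta)\le\kappa\,\frac{1+\vartheta+C|h|}\tau|\eta|^2\le A[\eta]-\frac{1-\kappa-2\vartheta-C|h|}\tau|\eta|^2 .
\]
For $\vartheta$ and $r$ small and $\Lambda$ large, \eqref{eq:F} thus gives \eqref{eq:margin} with $\mu=(1-\kappa)/2$. Since $\delta\to0$ as $\Lambda\to\infty$, this contradicts Lemma~\ref{lem:three}.

Hence $\Delta\le\Lambda|h|^{2\kappa}$ on $B_r\times B_{2r}$ for some $\Lambda$. Lemma~\ref{lem:fan} applies with $\kappa_1=1/2$. The origin was an arbitrary point of $\cO$, so the claim follows.

{\em Step 2: $\psi\in C^{1,1}_{\rm loc}(\cO)$.} Let $\alpha=\beta/(8(n+2))$, and decrease $\vartheta$, $r$ and $t_*$ as needed. For $x_*\in B_r$ and large $\Lambda$, put
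\[
p_*=\nabla\psi(x_*),\qquad G=\Lambda^{-1}A_{1/\Lambda}(x_*,p_*),\qquad\|h\|^2=G[h],\qquad\omega(h)=\|h\|^2-\|h\|^{2+\alpha}.
\]
Then $|G-I|\le\vartheta$, and $\omega$ is an allowed modulus for small $r$.

The first-order Taylor remainder of $\|\cdot\|^{2+\alpha}$ at $h$ has two lower bounds. It is at least $(1+\alpha/2)\|h\|^\alpha\|\eta\|^2$, by convexity of $s\mapsto s^{1+\alpha/2}$. It is also at least $C^{-1}|\eta|^{2+\alpha}$, by uniform convexity of powers of a Euclidean norm. With $m=\|h\|^\alpha$, a convex combination of the two bounds gives
\begin{equation}\label{eq:omega}
\omega_h(\eta)\le\big(1-(1+\alpha/4)m\big)G[\eta]-C^{-1}|\eta|^{2+\alpha}.
\end{equation}

Suppose again that $\Delta(x_*,\cdot)\le\Lambda\omega$ fails, and take the triple of Lemma~\ref{lem:max}. Since $\Delta(x,h)\le C_\psi|h|$, \eqref{eq:compete} gives $|x-x_*|\le|h|^{1/4}$ for large $\Lambda$. Hence $\delta\le C|h|^{1/2}$. By Step 1, $p=\nabla\psi(x)$ satisfies $|p-p_*|\le C_\psi|h|^{1/8}$. Let $A^*=A_\tau(x_*,p_*)$. Since $\tau\le8/\Lambda$, \eqref{eq:G2} gives
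\begin{equation}\label{eq:freeze}
|A-A^*|\le C|h|^{1/8}/\tau .
\end{equation}
Note that $|h|^{1/8}=o(m)$ as $\Lambda\to\infty$, because $\alpha<1/8$.

Put $s=1/\tau-\Lambda$ and $s_+=\max(s,0)$. Integrating \eqref{eq:G1} between $\tau$ and $1/\Lambda$ gives $A^*=\Lambda G+sM$, with $|M-I|\le\vartheta$. We claim that
\begin{equation}\label{eq:Astar}
A^*\ge\Lambda\big(1-(1+\alpha/8)m\big)G+s_+/2 .
\end{equation}
This is clear if $s\ge0$. If $s<0$, then $1/\tau<\Lambda$, and \eqref{eq:compete} and \eqref{eq:freeze} give $|s|M[h]\le\Lambda(m+C|h|^{1/8})G[h]$. Therefore
\[
|s|M\le\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^2\Lambda\big(m+C|h|^{1/8}\big)G\le(1+\alpha/8)\Lambda mG
\]
for small $\vartheta$ and large $\Lambda$. This proves \eqref{eq:Astar}.

Now combine \eqref{eq:freeze} and \eqref{eq:Astar}, and use $1/\tau\le\Lambda+s_+$. With $\mu=\alpha m/32$,
\[
A-\Lambda\big(1-(1+\alpha/4)m\big)G\ge\frac{\alpha\Lambda m}{16}+\frac{s_+}2-\frac{C|h|^{1/8}}\tau\ge\frac{s_+}4+\frac\mu\tau .
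\]
For small $r$ and $|\eta|\le r$, we also have
\[
C_0|\eta|^3/\tau\le C^{-1}\Lambda|\eta|^{2+\alpha}+s_+|\eta|^2/4,
\]
where $C$ is the constant in \eqref{eq:omega}. With \eqref{eq:F} and \eqref{eq:omega}, these two inequalities give \eqref{eq:margin}.

Lemma~\ref{lem:three} then says that $|h|^{\beta/8}\le C|h|^{\beta/2}$. This is false for large $\Lambda$, since $0\ne h\to0$. Hence $\Delta\le2\Lambda|h|^2$ on $B_r\times B_{2r}$ for some $\Lambda$. Lemma~\ref{lem:fan} with $\kappa=1$ proves i).

{\em Step 3: the flow.} By the first variation formula, every minimizing curve of a ray from $x\in\cO$ has initial momentum $\nabla\psi(x)$. Statement ii) follows from (R1), i), and smoothness of the Hamiltonian flow.

For iii), let $x\in B$ and let $t$ be small. The function $\psi+c_t(\cdot,\Phi_t(x))$ is convex on a fixed ball about $x$, and $x$ is a critical point. By Lemma~\ref{lem:cont}~ii) and compactness of $\bar B$, there is $t_1>0$ such that $(t,\Phi_t(x))$ is a ray from $x$ for all $x\in B$ and $t\le2t_1$.

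Since $\nabla\Phi_t=I+O(t)$ a.e., the map $\Phi_t$ is bi-Lipschitz on $B$ for $t\le t_1$, after decreasing $t_1$. By (R2) and (R3), $x$ is the only origin of $(t,\Phi_t(x))$, and $\nabla\lambda(t,\Phi_t(x))$ is the momentum of the extremal. This momentum is Lipschitz in $x$, so the feedback is Lipschitz. The density $P_t$ of living particles satisfies
\[
P_t(\Phi_t)\det\nabla\Phi_t=\rho_0-\int_0^tQ(s,\Phi_s)\det\nabla\Phi_s\,ds\ge\rho_0/2\qquad\text{a.e.\ on }B
\]
for small $t_1$. Thus the killing rate $Q/P_t$ is bounded.

For iv), let $U\subset\cO$ be a Borel set and $U_t=\{x\in U:T^*(x)\ge t\}$. The rays from $U$ of duration $t$ end in $\Phi_t(U_t)$ and fill this set. Almost every $(t,z)$ has a single origin. By the area formula, the mass that starts in $U$ and is killed equals
\[
\int_0^1\int_{U_t}Q(t,\Phi_t(x))\,|\det\nabla\Phi_t(x)|\,dx\,dt .
\]
It is at most $\rho_0(U)$. By (R1), equality holds if $\psi>\min\psi$ on $U$. This proves \eqref{eq:MA}.
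\end{proof}

\section{Example}\label{sec:example}

Let $n=1$, $b=0$, $\sigma=1$, and $\rho_0=\frac12$ on $[-1,1]$. For $0\le\theta<\frac13$, put $\ell=\theta/(1-2\theta)$ and
\[
Q(t,z)=\theta\,\mathbf 1_{\{|z|\le1+t\}}+(1-2\theta)\,\mathbf 1_{\{t\ge1/2\}}\mathbf 1_{\{\ell+t\le|z|\le1+t\}} .
\]
The second term asks for two separated deposits, and the first adds a background of density $\theta$. Let
\[
v(x)=x/\ell\quad\text{for }|x|<\ell,\qquad v(x)=\operatorname{sign}x\quad\text{for }|x|\ge\ell .
\]
Move each particle along $x+tv(x)$, and kill the mass $Q(t,x+tv)(1+tv')\,dt\,dx$. The mass killed per unit of initial length is $\theta(1+\frac1{2\ell})=\frac12$ for $|x|<\ell$. It is $\theta+\frac12(1-2\theta)=\frac12$ for $\ell<|x|\le1$. So this law is admissible and has finite cost.

A primitive $\psi$ of $v$ is convex, so $x$ minimizes $\psi+c_t(\cdot,x+tv(x))$. By duality the law is optimal. By Theorem~\ref{thm:limit}, it is the limit of the bridges.

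For $\theta>0$, assumption (H) holds on $(-1,1)$ with constant densities. The initial control $v$ is Lipschitz but not $C^1$. Thus $C^{1,1}$ cannot be replaced by $C^2$ in Theorem~\ref{thm:main}. The Lipschitz constant is $1/\theta-2$. At $\theta=0$ the control jumps, so early killing cannot be dropped from (H).

The same effect occurs for every prior of Section~\ref{sec:problem}. Let $\rho_0$ be as in (H), let $\rho_1$ be any compactly supported probability measure, and take
\[
Q=(1-\theta)\,\delta_{t=1}\otimes\rho_1+\frac\theta{t_0}\,\mathbf 1_{(0,t_0)}(t)\,dt\otimes\rho_0 .
\]
At $\theta=0$, Problem~\ref{prob:ot} is classical transport, whose optimal map may be discontinuous \cite{Caf92,Loe09}. For every $\theta\in(0,1]$, Theorem~\ref{thm:main} makes $\Phi_1$ locally Lipschitz on $\cO$. This is compatible with a disconnected target, because particles headed for a gap are killed before they arrive.

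\section{Conclusions}

For compactly supported data of finite cost and a bounded killing density, the bridges of \cite{EMG24} converge to a unique minimum-energy flow with killing. Where (H) holds, the initial control of this flow is locally Lipschitz, whatever the curvature of the cost or the shape of the later targets.

The estimate is interior, and it concerns the noiseless problem. We have not proved that the feedback gains of the bridges are bounded uniformly in $\eps$. That question remains open here, as do regularity up to $\partial\cO$ and the case of degenerate diffusion matrices.

\begin{thebibliography}{99}

\bibitem{Sch31} E.~Schr\"odinger, ``\"Uber die Umkehrung der Naturgesetze,'' {\em Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.}, pp.~144--153, 1931.

\bibitem{Mik04} T.~Mikami, ``Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes,'' {\em Probab. Theory Related Fields}, vol.~129, 2004.

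\bibitem{Leo12} C.~L\'eonard, ``From the Schr\"odinger problem to the Monge--Kantorovich problem,'' {\em J. Funct. Anal.}, vol.~262, 2012.

\bibitem{CGP16} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``On the relation between optimal transport and Schr\"odinger bridges: A stochastic control viewpoint,'' {\em J. Optim. Theory Appl.}, vol.~169, 2016.

\bibitem{CGP22} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``The most likely evolution of diffusing and vanishing particles: Schr\"odinger bridges with unbalanced marginals,'' {\em SIAM J. Control Optim.}, vol.~60, 2022.

\bibitem{EMG24} A.~Eldesoukey, O.~Movilla Miangolarra, and T.~T. Georgiou, ``An excursion onto Schr\"odinger's bridges: Stochastic flows with spatio-temporal marginals,'' arXiv:2404.07402, 2024.

\bibitem{Caf92} L.~A. Caffarelli, ``The regularity of mappings with a convex potential,'' {\em J. Amer. Math. Soc.}, vol.~5, 1992.

\bibitem{MTW05} X.-N. Ma, N.~S. Trudinger, and X.-J. Wang, ``Regularity of potential functions of the optimal transportation problem,'' {\em Arch. Ration. Mech. Anal.}, vol.~177, 2005.

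\bibitem{Loe09} G.~Loeper, ``On the regularity of solutions of optimal transportation problems,'' {\em Acta Math.}, vol.~202, 2009.

\bibitem{DF15} G.~De~Philippis and A.~Figalli, ``Partial regularity for optimal transport maps,'' {\em Publ. Math. IH\'ES}, vol.~121, 2015.

\bibitem{BB07} P.~Bernard and B.~Buffoni, ``Optimal mass transportation and Mather theory,'' {\em J. Eur. Math. Soc.}, vol.~9, 2007.

\bibitem{GKP18} N.~Ghoussoub, Y.-H. Kim, and A.~Z. Palmer, ``Optimal transport with controlled dynamics and free end times,'' {\em SIAM J. Control Optim.}, vol.~56, 2018; arXiv:1803.10874.

\bibitem{MP20} R.~J. McCann and B.~Pass, ``Optimal transportation between unequal dimensions,'' {\em Arch. Ration. Mech. Anal.}, vol.~238, 2020; arXiv:1805.11187.

\bibitem{CMP17} P.-A. Chiappori, R.~J. McCann, and B.~Pass, ``Multi- to one-dimensional optimal transport,'' {\em Comm. Pure Appl. Math.}, vol.~70, 2017; arXiv:1510.00717.

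\bibitem{CDPS17} G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer, ``Convergence of entropic schemes for optimal transport and gradient flows,'' {\em SIAM J. Math. Anal.}, vol.~49, 2017.

\bibitem{Caf00} L.~A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' {\em Comm. Math. Phys.}, vol.~214, 2000.

\bibitem{IL90} H.~Ishii and P.-L. Lions, ``Viscosity solutions of fully nonlinear second-order elliptic partial differential equations,'' {\em J. Differential Equations}, vol.~83, 1990.

\bibitem{ALL97} O.~Alvarez, J.-M. Lasry, and P.-L. Lions, ``Convex viscosity solutions and state constraints,'' {\em J. Math. Pures Appl.}, vol.~76, 1997.

\bibitem{Vil09} C.~Villani, {\em Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Aro68} D.~G. Aronson, ``Non-negative solutions of linear parabolic equations,'' {\em Ann. Scuola Norm. Sup. Pisa}, vol.~22, 1968.

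\bibitem{DZ09} A.~Dembo and O.~Zeitouni, {\em Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{Leo12b} C.~L\'eonard, ``Girsanov theory under a finite entropy condition,'' in {\em S\'eminaire de Probabilit\'es XLIV}. Springer, 2012.

\bibitem{CIL92} M.~G. Crandall, H.~Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' {\em Bull. Amer. Math. Soc.}, vol.~27, 1992.

\bibitem{CS04} P.~Cannarsa and C.~Sinestrari, {\em Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\end{thebibliography}

\end{document}
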